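# Feature Selection for $k$-means Clustering in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feature selection for $k$-means clustering: given $m$ points with $n$ features, keep and rescale a few features so that the points can be clustered on these alone. Boutsidis, Zouzias, Mahoney and Drineas selected $O(k\log(k)/\varepsilon^2)$ features in $O(mnk/\varepsilon)$ time, with approximation ratio $3+\varepsilon$. Later work reached ratio $1+\varepsilon$. It uses either $O(k/\varepsilon^2)$ features and polynomial time, or $O(k\log(k)/\varepsilon^2)$ features and input-sparsity time plus a term at least quadratic in $k$.

This paper removes both $k$ and $\varepsilon$ from the running time. We select $O(k/\varepsilon^2)$ rescaled features that preserve the cost of every $k$-clustering within a factor $1\pm\varepsilon$. The time is linear in the size of the input up to polylogarithmic factors, for all $k$ and $\varepsilon$, with no assumption on the spectrum or the aspect ratio of the data. The main idea is to regularize the Gram matrix by the inverse Laplacian of a sparse graph on the points. The added term is small from the viewpoint of every clustering, and it makes the Gram matrix easy to precondition.

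## 1 Introduction

Given points $\mathbf p_1,\dots,\mathbf p_m\in\mathbb R^n$ and an integer $k\le m$, the $k$-means problem asks for a partition $\mathcal S$ of the points into at most $k$ clusters that minimizes
$$
\sum_{S\in\mathcal S}\sum_{i\in S}\|\mathbf p_i-\boldsymbol\mu_S\|^2=\sum_{S\in\mathcal S}\frac1{|S|}\sum_{\{i,j\}\subseteq S}\|\mathbf p_i-\mathbf p_j\|^2, \tag{1}
$$
where $\boldsymbol\mu_S$ is the centroid of $S$. We store the points as the rows of $A\in\mathbb R^{m\times n}$. The size of the input is
$$\nu=\operatorname{nnz}(A)+m+n,$$
where $\operatorname{nnz}$ counts nonzero entries. The notation $\tilde O$ hides polylogarithmic factors.

A *feature selection* method returns a matrix $C$ made of a few rescaled columns of $A$. It has approximation ratio $\alpha$ if an optimal clustering of the rows of $C$, evaluated on $A$, costs at most $\alpha$ times the optimum. Selected features keep their meaning and their sparsity, which linear combinations of features generally lose. They have, however, been slower to compute than random projections, because the selection rules rest on a rank-$k$ linear algebra problem. We show that this problem can be bypassed.

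| Reference | Features | Time | Ratio |
|---|---|---|---|
| [4] | $O(k\log(k)/\varepsilon^2)$ | $O(mnk/\varepsilon)$ | $3+\varepsilon$ |
| [3] | any $r>k$ | polynomial, deterministic | $O(n/r)$ for $r\ge 2k$ |
| [7] | $O(k\log(k)/\varepsilon^2)$ | approximate rank-$k$ SVD | $1+\varepsilon$ |
| [7] | $O(k/\varepsilon^2)$ | polynomial, deterministic | $1+\varepsilon$ |
| [8] | $O(k\log(k)/\varepsilon^2)$ | $\tilde O(\nu+mk^2)$ | $1+\varepsilon$ |
| **Theorem 8** | $O(k/\varepsilon^2)$ | $\tilde O(\nu)$ | $1+\varepsilon$ |

*Table 1: Feature selection for $k$-means, at constant failure probability.*

### 1.1 Prior Work

The main theorem of Boutsidis, Zouzias, Mahoney and Drineas [4, Theorem 11] samples features according to the leverage scores of an approximate SVD. A $\gamma$-approximate clustering of the sample is then a $(1+(2+\varepsilon)\gamma)$-approximate clustering of $A$, with probability at least $0.2$. Boutsidis and Magdon-Ismail [3] gave deterministic methods with larger ratios.

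Cohen, Elder, Musco, Musco and Persu [7] improved the factor to $(1+\varepsilon)\gamma$ by preserving the cost of every rank-$k$ projection. They also reduced the number of features to $O(k/\varepsilon^2)$, using the barrier method of Batson, Spielman and Srivastava [2]. Cohen, Musco and Musco [8] obtained the same guarantee faster, with $O(k\log(k)/\varepsilon^2)$ features, from ridge leverage scores. These two papers are the closest to ours.

All these methods factor or invert dense matrices of order at least $k$. Sketching and fast matrix multiplication accelerate such steps (see, e.g., [6]), but they leave a term $k^\omega$, where $\omega\ge2$ is the exponent of matrix multiplication. We know of no earlier method that selects $\tilde O(k)$ features in $\tilde O(\nu)$ time for all $k$, even at a constant ratio.

Feature *extraction* has no such term, since a random projection to $O(\log(k/\varepsilon)/\varepsilon^2)$ dimensions suffices [16]. For the related problem of nearest neighbor search, Herold et al. [10] sample coordinates using pairwise differences of points instead of an SVD.

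### 1.2 Summary of our Contributions

Theorem 8 selects $O((k+\log(1/\delta))/\varepsilon^2)$ features in $\nu\log^{O(1)}(mn/\delta)$ time. With probability $1-\delta$, they preserve the cost of every $k$-clustering within $1\pm\varepsilon$. This matches the feature count and the clustering guarantee of [7], in a running time that is optimal up to polylogarithmic factors.

For example, let $\nu=\tilde O(m)$ and $k=m^{0.9}$. Our running time is $\tilde O(m)$, while a $k^\omega$ term is at least $m^{1.8}$ whatever the value of $\omega$.

The new ingredient is the regularizer of Section 3.2. The supporting tools adapt known techniques, which we credit where they appear. The improvement is asymptotic: our polylogarithmic factor is large, and for small $k$ the algorithm of [8] is faster. We report no experiments.

## 2 Linear Algebraic Formulation and our Approach

### 2.1 Linear Algebraic Formulation of $k$-means

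We use the notation of [4]. A partition is represented by its indicator matrix $X$, which has one column $\mathbf 1_S/\sqrt{|S|}$ for each cluster $S$. Let $\mathcal X$ be the set of indicator matrices with at most $k$ columns, and let $\Pi_X=I-XX^T$. The cost (1) equals
$$\mathcal F(A,X)=\|\Pi_XA\|_F^2 .$$
Fix a minimizer $X_{\rm opt}\in\mathcal X$, with cost $F_{\rm opt}$.

**Definition 1.** A *$\gamma$-approximation algorithm* takes a matrix $C$ and $k$. With probability at least $1-\delta_\gamma$, it returns $X_\gamma\in\mathcal X$ such that $\mathcal F(C,X_\gamma)\le\gamma\min_{X\in\mathcal X}\mathcal F(C,X)$.

We assume that the points are not all equal, since otherwise any one feature will do. Let $F_+$ be the least *positive* value of $\mathcal F(A,X)$ over $\mathcal X$. Then $F_{\rm opt}\le F_+$, with equality unless $F_{\rm opt}=0$.

### 2.2 Our Approach

The method of [8] can be read as follows. Multiply the features by $(AA^T+\lambda I)^{-1/2}$, for a suitable $\lambda\le F_{\rm opt}/k$, and sparsify the sum of their outer products. The first step is the obstacle, because $AA^T+\lambda I$ can have $k$ large eigenvalues of very different sizes.

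We work instead with
$$H=AA^T+\lambda I+\kappa^{-1}L^{-1},$$
where $L$ is the grounded Laplacian of a sparse weighted graph on the points and $\kappa$ is polylogarithmic. This matrix has three useful properties.

1. It dominates $AA^T+\lambda I$. The transformed features therefore only become shorter, and the number of features to be kept does not grow.
2. For every clustering $X$, the matrix $\kappa^{-1}\Pi_XL^{-1}\Pi_X$ is at most $\lambda I$ plus a matrix of trace at most $\mathcal F(A,X)$. The new term thus costs only a constant factor in the error (Lemma 5). Here we use that $X$ describes a partition, not an arbitrary subspace.
3. In the coordinates given by the edges of the graph, inverting $H$ amounts to solving a sparse system with bounded rows and least singular value at least $\kappa^{-1/2}$. Polylogarithmically many passes of the Kaczmarz method suffice for this (Lemma 6).

The distortion of the graph enters the running time through $\kappa$. It does not enter the number of features.

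## 3 Preliminaries

**Basic Notation.** Throughout, $0<\delta<1/2$ and $\ell=\lceil\log_2(2mn/\delta)\rceil$. We add the point $\mathbf p_0=0$. The diameter of a set of indices is that of the corresponding points. The vectors $\mathbf e_1,\dots,\mathbf e_m$ form the standard basis of $\mathbb R^m$, and $\mathbf e_0=0$. Accordingly, $f_0=0$ for every $f\in\mathbb R^m$. We count real arithmetic operations, elementary functions, and draws of uniform, Gaussian or exponential variables at unit cost.

**Matrix norms.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\preceq$ for the semidefinite order, and $\dagger$ for the pseudo-inverse. We use Hölder's inequality for Schatten norms, and the fact that the sum of the $j$ largest singular values is a norm. Since $X_{\rm opt}X_{\rm opt}^TA$ has rank at most $k$, the singular values of $A$ satisfy $\sum_{i>k}\sigma_i^2(A)\le F_{\rm opt}$.

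**Norm estimation.** For any $N$ fixed vectors, a scaled random sign matrix $R$ with $O(\log(N/\delta))$ rows satisfies
$$\|v\|^2\le\|Rv\|^2\le2\|v\|^2 \tag{2}$$
for all of them, with probability at least $1-\delta$ [1]. As in [19], we use this to estimate the column norms of an implicitly given matrix from a few matrix-vector products.

**Matrix Khintchine inequality** (see [15]). For fixed symmetric matrices $Z_j$, independent uniform signs $\xi_j$ and an integer $p\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum_j\xi_jZ_j\Big)^{2p}\le(2p-1)^p\operatorname{tr}\Big(\sum_jZ_j^2\Big)^p. \tag{3}$$

### 3.1 Random Orders

The first lemma is a variant of locality-sensitive orderings [5, 9]. We derive it from random axis-parallel cuts, in the spirit of the Mondrian process [18].

**Lemma 2.** *There is an explicit $\beta=O(\ell^2)$, $\beta\ge1$, for which the following holds. In $O(\nu\ell^3)$ time one can compute $O(\ell)$ linear orders of $\{0,\dots,m\}$. Each order has a family of intervals, called cells, any two of which are nested or disjoint. With probability at least $1-\delta$, every nonempty $S\subseteq\{0,\dots,m\}$ lies in a cell of diameter at most $\beta\operatorname{diam}(S)$.*

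*Proof.* See the Appendix. ∎

The cells are needed only in the analysis. The second lemma provides a starting value for $\lambda$.

**Lemma 3.** *In $O(\nu\ell)$ time one can compute $\lambda_0>0$ such that, with probability at least $1-\delta$, we have $k\lambda_0\le F_+$ and $F_{\rm opt}\le2^{O(\ell)}k\lambda_0$.*

*Proof.* See the Appendix. ∎

### 3.2 A Graph Regularizer

**Definition 4.** Let $h=\lceil\log_2(m+1)\rceil$ and $\kappa=12h\beta^2=O(\ell^5)$. In each order of Lemma 2, join two indices if their positions differ by one of $1,2,4,\dots,2^{h-1}$. Edges from different orders are regarded as distinct. The resulting multigraph has maximum degree $O(\ell^2)$ and $q=O(m\ell^2)$ edges.

For $\lambda>0$, let $B\in\mathbb R^{q\times m}$ have one row $b_e^T$ for each edge $e=\{i,j\}$, where
$$b_e=\frac{\mathbf e_i-\mathbf e_j}{\sqrt{\|\mathbf p_i-\mathbf p_j\|^2+2\lambda}}.$$
Put
$$L=B^TB,\qquad H=AA^T+\lambda I+\kappa^{-1}L^{-1}.$$

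The matrix $L$ is invertible because the graph is connected and $\mathbf e_0=0$. The next lemma bounds $H$ as seen by any clustering.

**Lemma 5.** *Suppose that the conclusion of Lemma 2 holds. For every $\lambda>0$ and every $X\in\mathcal X$ there is a matrix $E_X\succeq0$ with*
$$\Pi_XH\Pi_X\preceq2\lambda I+E_X,\qquad\operatorname{tr}E_X\le2\mathcal F(A,X).$$

*Proof.* We first prove two inequalities on a cell $\mathcal I$ of diameter at most $\rho$. For $f\in\mathbb R^m$, let $\mathcal E_{\mathcal I}(f)$ be the sum of $(b_e^Tf)^2$ over the edges of that cell's order with both ends in $\mathcal I$. Write $\bar f_S$ for the mean of $f$ on a set $S$. We claim that
$$(f_i-f_j)^2\le h(\rho^2+2\lambda)\,\mathcal E_{\mathcal I}(f)\quad\text{for } i,j\in\mathcal I, \tag{4}$$
$$\sum_{i\in\mathcal I}(f_i-\bar f_{\mathcal I})^2\le h(\rho^2+2\lambda)\,\mathcal E_{\mathcal I}(f). \tag{5}$$

Fix an offset $g<|\mathcal I|$. Join each pair of indices of $\mathcal I$ whose positions differ by $g$ by the increasing path that follows the binary expansion of $g$, shortest step first. These paths stay in $\mathcal I$ and have at most $h$ edges. They are edge-disjoint, because a step of a given length occurs at a fixed displacement from the start of its path.

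By Cauchy–Schwarz, the sum of $(f_i-f_j)^2$ over all pairs at offset $g$ is at most the right side of (4). This proves (4). Summing over the offsets and dividing by $|\mathcal I|$ proves (5).

Now fix $X$. For $i$ in a cluster $S$, let $\rho_i=\|\mathbf p_i-\boldsymbol\mu_S\|$. Define the *core* of $S$ as $S^\circ=\{i\in S:\rho_i\le\sqrt\lambda\}$. If this set is empty, let $S^\circ$ instead consist of one index that minimizes $\rho_i$. In both cases $\operatorname{diam}(S^\circ)\le2\sqrt\lambda$.

Define linear maps $K_1,K_2$ on $\mathbb R^m$ by setting, for $i\in S$,
$$(K_1f)_i=\mathbf 1[i\in S^\circ]\,(f_i-\bar f_{S^\circ}),\qquad(K_2f)_i=\mathbf 1[i\notin S^\circ]\,(f_i-\bar f_{S^\circ}).$$
The vector $f-K_1f-K_2f$ is constant on clusters. Hence $\Pi_X=\Pi_X(K_1+K_2)$, and
$$\Pi_XL^{-1}\Pi_X\preceq2\,\Pi_XK_1L^{-1}K_1^T\Pi_X+2\,\Pi_XK_2L^{-1}K_2^T\Pi_X. \tag{6}$$

*The first term.* For each core choose a cell of diameter at most $2\beta\sqrt\lambda$ that contains it. Within each order keep only the maximal chosen cells. The kept cells have disjoint edge sets, and each core lies in one of them. The cores are disjoint, and the mean minimizes the sum of squared deviations. So (5) gives
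$$\|K_1f\|^2\le\sum_{\mathcal I\text{ kept}}\ \sum_{i\in\mathcal I}(f_i-\bar f_{\mathcal I})^2\le h(4\beta^2+2)\lambda\,f^TLf\le\tfrac\kappa2\lambda\,f^TLf .$$
Thus $\|K_1L^{-1/2}\|_2^2\le\kappa\lambda/2$, and the first term of (6) is at most $\kappa\lambda I$.

*The second term.* Let $i\in S\setminus S^\circ$ and $j\in S^\circ$. Then $\rho_i^2>\lambda$ and $\rho_j\le\rho_i$, so $\|\mathbf p_i-\mathbf p_j\|\le2\rho_i$. Apply (4) to a cell of diameter at most $2\beta\rho_i$ containing $i$ and $j$. It gives
$$(f_i-f_j)^2\le h(4\beta^2\rho_i^2+2\lambda)f^TLf\le\tfrac\kappa2\rho_i^2\,f^TLf.$$
Averaging over $j\in S^\circ$ gives the same bound for $(K_2f)_i^2$. As $f$ is arbitrary, $(K_2L^{-1}K_2^T)_{ii}\le\kappa\rho_i^2/2$. The rows of $K_2$ indexed by cores vanish. So the second term of (6) has trace at most $\kappa\sum_i\rho_i^2=\kappa\mathcal F(A,X)$.

Finally, let $E_X$ be $\Pi_XAA^T\Pi_X$ plus $\kappa^{-1}$ times the second term of (6). ∎

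We next construct a substitute for $H^{-1/2}$. We use the randomized Kaczmarz method of Strohmer and Vershynin [20]. As in [12], its random choices are fixed once, so that it acts as a linear map.

**Lemma 6.** *Given the orders and $\lambda>0$, one can construct in $O(\nu\ell^8)$ time an implicit matrix $T\in\mathbb R^{(n+m+q)\times m}$ with the following properties, with probability at least $1-\delta$. Products with $T$ and $T^T$ take $O(\nu\ell^8)$ time, and*
$$\tfrac14H^{-1}\preceq T^TT\preceq H^{-1}. \tag{7}$$
*We write $T=\mathrm{Precondition}(A,\lambda,\delta)$.*

*Proof.* Form the matrix
$$G=\big[\,BA,\ \ \sqrt\lambda\,B,\ \ \kappa^{-1/2}I_q\,\big].$$
By the degree bound it has $O(\nu\ell^2)$ nonzero entries. Its rows $g_e^T$ satisfy $\|g_e\|^2\le1+1/\kappa\le2$, and $GG^T\succeq I/\kappa$. Moreover,
$$GG^TB=B(AA^T+\lambda I)L+\kappa^{-1}B=BHL .$$
Hence $(GG^T)^{-1}B=BL^{-1}H^{-1}$, and so $B^T(GG^T)^{-1}B=H^{-1}$. Equivalently,
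$$\|G^\dagger Bf\|^2=f^TH^{-1}f\quad\text{for all }f. \tag{8}$$

Draw $J=\lceil2\kappa q\ln(18q/\delta)\rceil$ independent uniform edges $e_1,\dots,e_J$. On input $y\in\mathbb R^q$, start from $z=0$ and perform
$$z\leftarrow z+\tfrac12\,(y_{e_t}-g_{e_t}^Tz)\,g_{e_t},\qquad t=1,\dots,J.$$
Since $GG^\dagger y=y$, step $t$ multiplies $G^\dagger y-z$ by $P_t=I-\frac12g_{e_t}g_{e_t}^T$. The output is therefore $(I-P)G^\dagger y$, where $P=P_J\cdots P_1$. Define
$$T=\tfrac34(I-P)G^\dagger B .$$

Each $P_t$ preserves the row space of $G$. For $u$ in that space,
$$\mathbb E\|P_tu\|^2\le\|u\|^2-\tfrac12\mathbb E(g_{e_t}^Tu)^2=\|u\|^2-\frac{\|Gu\|^2}{2q}\le\Big(1-\frac1{2\kappa q}\Big)\|u\|^2 .$$
So the restriction of $P$ to this $q$-dimensional space has expected squared Frobenius norm at most $\delta/18$. With probability at least $1-\delta/2$, its spectral norm is at most $1/3$. Together with (8), this gives (7).

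By a Chernoff bound, with probability at least $1-\delta/2$ no edge is drawn more than $2J/q=O(\kappa\ell)$ times. One run then costs $O(\kappa\ell\operatorname{nnz}(G))=O(\nu\ell^8)$.

The transpose of $(I-P)G^\dagger$ is applied to a vector $u$ at the same cost. For $t=J,\dots,1$, add $\frac12g_{e_t}^Tu$ to coordinate $e_t$ of the output, and then replace $u$ by $P_tu$. ∎

### 3.3 Sparsification from Matrix-Vector Products

Our last tool is a form of linear-size spectral sparsification [2]. For graphs, nearly linear time algorithms with a $\mathrm{poly}(1/\varepsilon)$ factor are due to Lee and Sun [13] and to Jambulapati, Reis and Tian [11]. The latter also treat a trace bound in place of the dimension. See [21] for a more recent algorithm for graphs.

We need a version that uses only matrix-vector products and also controls one linear functional unknown to the algorithm. We prove it with the partial coloring scheme of Reis and Rothvoss [17].

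**Lemma 7.** *Let $V\in\mathbb R^{d\times n}$ satisfy $\|V\|_2\le1$ and $\|V\|_F^2\le s$, where $s\ge1$. Suppose that products with $V$ and $V^T$ take time $\mathcal T\ge d+n$. For $0<\varepsilon<1$, there is an algorithm $w=\mathrm{Sparsify}(V,s,\varepsilon,\delta)$ that runs in $O(\mathcal T\log^{12}(2n/\delta))$ time and returns $w\in\mathbb R^n_{\ge0}$ with $O((s+\log(1/\delta))/\varepsilon^2)$ nonzero entries.*

*Put $Y=V(\operatorname{diag}(w)-I)V^T$. For each fixed symmetric $Q$ with $\|Q\|_2\le1$, with probability at least $1-\delta$,*
$$\|Y\|_2\le\varepsilon\qquad\text{and}\qquad|\operatorname{tr}(QY)|\le\varepsilon s .$$

*Proof.* See the Appendix. ∎

## 4 Feature Selection in Nearly Linear Time

> **Algorithm 1: Feature selection with a graph regularizer.**
>
> **Input:** $A\in\mathbb R^{m\times n}$, $k$, $0<\varepsilon<1$ and $0<\delta<1/2$.
>
> **Output:** a matrix $C$ of rescaled columns of $A$.
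>
> 1. Let $\delta'=\delta/(c\ell)$ for a large constant $c$. Compute the orders of Lemma 2 and the value $\lambda_0$ of Lemma 3, each with failure probability $\delta'$.
> 2. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, let $T=\mathrm{Precondition}(A,\lambda,\delta')$ and let $V=TA$, kept implicit. By (2), compute $\hat s$ with $\|V\|_F^2\le\hat s\le2\|V\|_F^2$, with failure probability $\delta'$. Stop at the first $\lambda$ with $\hat s\le4k$.
> 3. Let $w=\mathrm{Sparsify}(V,4k,\varepsilon/500,\delta/2)$.
> 4. For each $j$ with $w_j>0$, put $\sqrt{w_j}$ times column $j$ of $A$ into $C$.

If a step exceeds the time bound proved below, the algorithm halts and is counted as having failed.

**Theorem 8.** *Let $A\in\mathbb R^{m\times n}$, $1\le k\le m$, $0<\varepsilon<1$ and $0<\delta<1/2$. Algorithm 1 runs in time*
$$O\big((\operatorname{nnz}(A)+m+n)\log^{20}(mn/\delta)\big)$$
*and returns a matrix $C$ of $O((k+\log(1/\delta))/\varepsilon^2)$ rescaled columns of $A$. With probability at least $1-\delta$,*
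$$|\mathcal F(C,X)-\mathcal F(A,X)|\le\frac\varepsilon3\,\mathcal F(A,X)\qquad\text{for all }X\in\mathcal X. \tag{9}$$
*Consequently, if a $\gamma$-approximation algorithm run on $C$ returns $X_\gamma$, then with probability at least $1-\delta-\delta_\gamma$,*
$$\mathcal F(A,X_\gamma)\le(1+\varepsilon)\,\gamma\,F_{\rm opt}.$$

In words, $O(k/\varepsilon^2)$ actual features that serve for every $k$-clustering can be found in about the time needed to read the data. All hidden constants are absolute.

*Proof.* We begin with Step 2. Whenever (7) holds, $T^TT\preceq(AA^T+\lambda I)^{-1}$. Hence
$$\|V\|_2\le1,\qquad\|V\|_F^2\le\sum_i\frac{\sigma_i^2(A)}{\sigma_i^2(A)+\lambda}\le k+\frac{F_{\rm opt}}\lambda .$$
If no subroutine fails, Step 2 therefore stops no later than the first $\lambda\ge F_{\rm opt}/k$. By Lemma 3 this takes $O(\ell)$ trials. For large $c$, a union bound shows that Steps 1 and 2 succeed with probability at least $1-\delta/2$.

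Condition on a successful outcome of these steps. The final $\lambda$ and $V$ satisfy
$$\|V\|_F^2\le4k,\qquad k\lambda\le\max\{k\lambda_0,2F_{\rm opt}\}\le2F_+. \tag{10}$$

We now express the error through $Y=V(\operatorname{diag}(w)-I)V^T$. By (7), $T$ has full column rank, so $T^\dagger V=A$. With $\Gamma_X=(T^\dagger)^T\Pi_XT^\dagger$,
$$\mathcal F(C,X)-\mathcal F(A,X)=\operatorname{tr}\big(\Pi_XA(\operatorname{diag}(w)-I)A^T\big)=\operatorname{tr}(\Gamma_XY). \tag{11}$$
The nonzero eigenvalues of $\Gamma_X$ are those of $\Pi_X(T^TT)^{-1}\Pi_X$. By (7) and Lemma 5,
$$\Pi_X(T^TT)^{-1}\Pi_X\preceq4\,\Pi_XH\Pi_X\preceq8\lambda I+4E_X .$$
Truncate the eigenvalues of $\Gamma_X$ at $8\lambda$. Monotonicity of eigenvalues gives a decomposition
$$\Gamma_X=\Gamma_X'+\Gamma_X'',\qquad0\preceq\Gamma_X'\preceq8\lambda I,\qquad\Gamma_X''\succeq0,\qquad\operatorname{tr}\Gamma_X''\le8\mathcal F(A,X).$$
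In particular, the $2k$ largest singular values of $\Gamma_X$ sum to at most $16k\lambda+8\mathcal F(A,X)$.

The matrix $\Pi_X-\Pi_{X_{\rm opt}}$ has rank at most $2k$, and so does $\Gamma_X-\Gamma_{X_{\rm opt}}$. The nuclear norm of the latter is thus the sum of its $2k$ largest singular values. By the triangle inequality and $F_{\rm opt}\le\mathcal F(A,X)$,
$$\|\Gamma_X-\Gamma'_{X_{\rm opt}}\|_*\le\|\Gamma_X-\Gamma_{X_{\rm opt}}\|_*+\operatorname{tr}\Gamma''_{X_{\rm opt}}\le32k\lambda+24\mathcal F(A,X). \tag{12}$$

The matrix $Q=\Gamma'_{X_{\rm opt}}/(8\lambda)$ is determined before Step 3 and does not depend on $X$. Put $\varepsilon'=\varepsilon/500$. By Lemma 7, with probability at least $1-\delta/2$ we have $\|Y\|_2\le\varepsilon'$ and $|\operatorname{tr}(QY)|\le4k\varepsilon'$. On this event, (11) and (12) give, for all $X$ at once,
$$
|\mathcal F(C,X)-\mathcal F(A,X)|\le8\lambda|\operatorname{tr}(QY)|+\|\Gamma_X-\Gamma'_{X_{\rm opt}}\|_*\|Y\|_2\le\varepsilon'\big(64k\lambda+24\mathcal F(A,X)\big).
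$$

If $\mathcal F(A,X)>0$, then $k\lambda\le2\mathcal F(A,X)$ by (10). The right side is then at most $152\varepsilon'\mathcal F(A,X)\le\frac\varepsilon3\mathcal F(A,X)$. If $\mathcal F(A,X)=0$, then $\Pi_XA=0$ and so $\Pi_XC=0$. This proves (9).

When the $\gamma$-approximation algorithm also succeeds,
$$\mathcal F(A,X_\gamma)\le\frac{\mathcal F(C,X_\gamma)}{1-\varepsilon/3}\le\frac{\gamma\,\mathcal F(C,X_{\rm opt})}{1-\varepsilon/3}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\gamma F_{\rm opt}\le(1+\varepsilon)\gamma F_{\rm opt}.$$

It remains to bound the time. Replacing $\delta$ by $\delta'$ changes $\ell$ by a constant factor. A product with $V$ or $V^T$ costs $O(\nu\ell^8)$. Step 2 has $O(\ell)$ trials with $O(\ell)$ products each. Step 3 costs $O(\nu\ell^{20})$ by Lemma 7, which dominates. The number of columns is also given by Lemma 7. ∎

**Discussion.** The running time is optimal up to the polylogarithmic factor. Take the all-ones matrix and change one uniformly random entry to $2$. Any output satisfying (9) must contain the changed column. An algorithm that reads at most $mn/4$ entries and returns at most $n/4$ columns includes that column with probability at most $1/2$.

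Since (9) covers all partitions, the theorem also applies to $k$-means with constraints on the partition, such as balanced cluster sizes. For $k=m$, consider the partitions with one pair and otherwise singletons. They show that $O(m/\varepsilon^2)$ rescaled coordinates preserving all pairwise distances can be found in $\tilde O(\nu)$ time.

Unlike [7, 8], we do not claim to preserve the cost of arbitrary rank-$k$ projections. Lemma 5 is specific to partitions.

## 5 Conclusions

Feature selection for $k$-means does not require a low-rank approximation of the data. A sparse graph on the points supplies enough regularization to select $O(k/\varepsilon^2)$ features, at ratio $1+\varepsilon$, in nearly linear time for every $k$ and $\varepsilon$. We have not optimized the power of the logarithm or analyzed finite precision arithmetic. Two natural questions are whether the time can be reduced to $O(\nu\log\nu)$, and whether nearly linear time is possible deterministically.

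## Appendix

### Proof of Lemma 2

Apply (2) to the differences of the points. With probability at least $1-\delta/2$ we obtain $y_0,\dots,y_m\in\mathbb R^{d_0}$, where $d_0=O(\ell)$, such that
$$\|\mathbf p_i-\mathbf p_j\|\le\|y_i-y_j\|\le2\|\mathbf p_i-\mathbf p_j\|.$$
Condition on this event, and put $\beta=16d_0\ln(4(m+1)^2)$.

*Construction of one order.* In each coordinate, call a gap between consecutive distinct values a *cut*. Give each cut an independent exponential arrival time whose rate is the length of the gap. Associate with each point the binary string that records its side of each cut, in order of arrival. Sort these strings lexicographically, breaking ties by index.

The cells at time $t\in[0,\infty]$ are the classes of points not separated by any cut that has arrived by time $t$. They are defined by common prefixes, so they are intervals, and any two are nested or disjoint.

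*Running time.* The strings are never written down. To compare two points it suffices to find the earliest cut between them. This takes one range-minimum query per coordinate. Standard tables answer such a query in constant time after $O(m\log m)$ preprocessing. One order thus costs $O(md_0\log m)$, and $O(\ell)$ independent orders fit in the stated time.

*Covering.* Fix $i,j$ with $\rho=\|\mathbf p_i-\mathbf p_j\|>0$, and consider the ball of points within distance $\rho$ of $\mathbf p_i$. The cuts that split this ball have total rate at most $4d_0\rho$. At time $t=1/(16d_0\rho)$, the ball has therefore been split with probability at most $1/4$.

Two points $a,b$ at distance more than $\beta\rho$ are still together at that time with probability
$$\exp(-t\|y_a-y_b\|_1)\le\exp(-\beta/(16d_0))=\frac1{4(m+1)^2}.$$
Hence, with probability at least $1/2$, the ball lies in a cell of diameter at most $\beta\rho$. There are at most $(m+1)^2$ such balls. With $O(\ell)$ orders, all of them are covered with probability at least $1-\delta/2$.

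A set of diameter $\rho>0$ lies in one of these balls of radius $\rho$. A set of diameter zero lies in a cell at time $\infty$, which has diameter zero. ∎

### Proof of Lemma 3

Let $z_i=\mathbf p_i^Tg$ for a standard Gaussian vector $g$, and let $\Lambda=m^2/\delta$. A standard normal variable has absolute value outside $[1/\Lambda,\Lambda]$ with probability at most $2/\Lambda$. So with probability at least $1-\delta$, all distances change by a factor of at most $\Lambda$. By (1), all clustering costs then change by a factor of at most $\Lambda^2$.

Sort the $z_i$. Let $\theta$ be the $k$-th largest positive gap between consecutive values. If there are fewer than $k$ positive gaps, let $\theta$ be the smallest one.

Every clustering of the $z_i$ with positive cost puts two values at distance at least $\theta$ in one cluster. In the first case this follows from the pigeonhole principle, and in the second it is immediate. Its cost is thus at least $\theta^2/2$. On the other hand, cutting at the $k-1$ largest gaps gives cost at most $m^3\theta^2$.

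Set $\lambda_0=\theta^2/(2k\Lambda^2)$. Then $k\lambda_0\le F_+$ and $F_{\rm opt}\le2m^3\Lambda^4k\lambda_0$. ∎

### Proof of Lemma 7

We first describe a random walk in the cube, in the style of [14, 17]. As in [17], coordinates that contribute too much to a potential are held still. Our potential is a polynomial, so it can be estimated directly from matrix-vector products.

Let $U\in\mathbb R^{d\times N}$ have columns $u_j$, with $\|U\|_2\le1$, $\|U\|_F^2\le s$ and $1\le s\le N$. Set
$$D=\lceil\log_4(32s)\rceil,\quad\eta=(2D)^{-4},\quad J=8/\eta^2,\quad\tau=40s/N,\quad\alpha_t=\sqrt{48\tau\exp(t\eta^2)}.$$
Start at $x^{(0)}=0\in\mathbb R^N$. At time $t$ define
$$M_t=\alpha_t^{-1}\,U\operatorname{diag}(x^{(t)})\,U^T,\qquad\Phi_t=\sum_{p=1}^D\operatorname{tr}M_t^{2p},\qquad\phi_j=\sum_{p=0}^D\|M_t^pu_j\|^2 .$$

At each time $t<J$, obtain estimates with $\phi_j\le\hat\phi_j\le2\phi_j$. An index $j$ is *free* if $|x_j^{(t)}|<1$. A free index *moves* if $\hat\phi_j\le2\tau$, and *waits* otherwise. Add $\eta\xi_j$ to each moving coordinate, where the $\xi_j$ are fresh independent uniform signs. Since $1/\eta$ is an integer, the walk stays in $[-1,1]^N$.

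At time $J$, obtain an estimate with $\Phi_J\le\hat\Phi\le2\Phi_J$. *Accept* the walk if $\hat\Phi\le32s$ and at most $N/2$ indices are free. For now we assume that all estimates are valid.

**Lemma 9.** *The walk is accepted with probability at least $1/4$. Let $W=U\operatorname{diag}(x^{(J)})U^T$. For an absolute constant $c_1$, acceptance implies $\|W\|_2\le c_1\sqrt{s/N}$. Moreover, for each fixed symmetric $Q$ with $\|Q\|_2\le1$ and each $y>0$,*
$$\Pr\Big[\,|\operatorname{tr}(QW)|>c_1s\sqrt{y/N}\ \Big|\ \text{accepted}\Big]\le8\exp(-y).$$

*Proof.* Condition on everything before the signs of step $t$. Write
$$M=M_t,\qquad Z=\frac\eta{\alpha_t}\sum_{j\text{ moving}}\xi_ju_ju_j^T,\qquad\Psi=\sum_{p=1}^Dp\operatorname{tr}M^{2p}.$$
Let $\Delta_p=\mathbb E\operatorname{tr}(M+Z)^{2p}-\operatorname{tr}M^{2p}$, which is nonnegative by convexity. We claim that
$$\sum_{p=1}^D\Delta_p\le\frac{\eta^2}2(s+\Psi). \tag{13}$$
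Expand each power into words in $M$ and $Z$. Words with an odd number of factors $Z$ have mean zero.

*Words with two factors $Z$.* Their total contribution is
$$\frac{\eta^2}{\alpha_t^2}\sum_{j\text{ moving}}\ \sum_{p=1}^Dp\sum_{a+b=2p-2}(u_j^TM^au_j)(u_j^TM^bu_j). \tag{14}$$
Fix $j$ and put $\mu_i=\|M^iu_j\|^2$. The terms of the inner sum with $a,b$ even add up to $\sum_{i+i'=p-1}\mu_i\mu_{i'}$. By Cauchy–Schwarz, a term with $a=2i+1$ and $b=2i'+1$ is at most
$$\sqrt{\mu_i\mu_{i+1}\mu_{i'}\mu_{i'+1}}\le\tfrac12(\mu_i\mu_{i'+1}+\mu_{i+1}\mu_{i'}).$$
So the odd terms add up to at most the even ones. Writing $2p=(2i+1)+(2i'+1)$, we see that the sum over $p$ in (14) is at most
$$2\sum_{i+i'<D}(2i+1)\mu_i\mu_{i'}\le2\phi_j\sum_{i<D}(2i+1)\mu_i .$$

A moving index has $\phi_j\le2\tau$. Also, $\sum_j\|u_j\|^2\le s$, and $\sum_j\|M^iu_j\|^2\le\operatorname{tr}M^{2i}$ because $UU^T\preceq I$. Hence (14) is at most
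$$\frac{\eta^2}{48\tau}\cdot4\tau\,(s+3\Psi)\le\frac{\eta^2}4(s+\Psi).$$

*Words with at least four factors $Z$.* Moving indices have $\|u_j\|^2\le2\tau$, so $\mathbb EZ^2\preceq\eta^2UU^T$. Thus $\operatorname{tr}(\mathbb EZ^2)^p\le\eta^{2p}s$, and (3) gives $\mathbb E\operatorname{tr}Z^{2p}\le(2D)^p\eta^{2p}s$ for $p\le D$.

By the inequalities of Hölder and Jensen, a word of length $2p$ with $i$ factors $Z$ has expected trace at most
$$(\operatorname{tr}M^{2p})^{1-i/(2p)}\,(\mathbb E\operatorname{tr}Z^{2p})^{i/(2p)}\le(\sqrt{2D}\,\eta)^i(s+\Psi).$$
For each $p$ there are at most $(2D)^i$ such words. Put $\zeta=(2D)^{3/2}\eta\le1/2$. Summing over $i\ge4$ and $p\le D$ gives at most
$$2D\zeta^4(s+\Psi)=\frac{\eta^2}{2D}(s+\Psi)\le\frac{\eta^2}4(s+\Psi).$$
This proves (13).

*The potential.* We have $M_{t+1}=\exp(-\eta^2/2)(M+Z)$, and $\exp(-p\eta^2)\le1-p\eta^2/2$ for $p\le D$. The conditional expectation of $\Phi_{t+1}$ is therefore at most
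$$\Phi_t-\frac{\eta^2}2\Psi+\sum_p\Delta_p\le\Phi_t+\frac{\eta^2s}2 .$$
Hence $\mathbb E\Phi_t\le4s$ for all $t\le J$.

*Progress.* A waiting index has $\phi_j>\tau$, and $\sum_j\phi_j\le s+\Phi_t$. So at each time the expected number of waiting indices is at most $5s/\tau=N/8$. Next,
$$\eta^2\sum_{t<J}\mathbb E[\text{number of moving indices at time }t]=\mathbb E\|x^{(J)}\|^2\le N.$$
Thus at some time the expected number of moving indices is at most $N/(J\eta^2)=N/8$. The number of free indices never increases, so its expectation at time $J$ is at most $N/4$.

By Markov's inequality, more than $N/2$ indices remain free with probability at most $1/2$, and $\Phi_J>16s$ with probability at most $1/4$. The walk is therefore accepted with probability at least $1/4$.

On acceptance, $\|M_J\|_2^{2D}\le32s\le4^D$. Hence $\|W\|_2\le2\alpha_J=O(\sqrt{s/N})$.

*The linear functional.* Reveal the signs one at a time. Then $\operatorname{tr}(QW)$ is a sum of at most $JN$ martingale differences $\eta\xi_ju_j^TQu_j$, each bounded by $2\tau\eta$. The squares of these bounds sum to at most $32N\tau^2$. Azuma's inequality gives
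$$\Pr\big[|\operatorname{tr}(QW)|>8\tau\sqrt{Ny}\,\big]\le2\exp(-y),$$
and $8\tau\sqrt{Ny}=320s\sqrt{y/N}$. Conditioning on acceptance multiplies this probability by at most four. ∎

We can now prove Lemma 7.

*The algorithm.* Let $v_j$ be the columns of $V$, and let $r=\lceil c_2(s+\ln(1/\delta))/\varepsilon^2\rceil$ for a large constant $c_2$. Start with $w=\mathbf 1$. While the support of $w$ has size $N>r$, perform the following round.

1. Put $u_j=\sqrt{w_j/2}\,v_j$ for $j$ in the support.
2. Repeat the walk until it is accepted, and let $x$ be its endpoint.
3. Replace $x$ by $-x$ if necessary, so that at least $N/4$ entries equal $-1$.
4. Replace each $w_j$ in the support by $w_j(1+x_j)$.

A round keeps the weights nonnegative, leaves at most $3N/4$ of them nonzero, and changes $Y$ by $\pm2W$.

*The error.* Say that a round has level $i\ge0$ if $(4/3)^ir<N\le(4/3)^{i+1}r$. There is at most one round at each level. At level $i$, apply the tail bound of Lemma 9 to both $Q$ and $I$, with $y_i=i+\ln(64/\delta)$. The failure probabilities sum to at most $\sum_i16\exp(-y_i)\le\delta/2$.

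Until a failure occurs, and for $c_2$ large enough, the current $Y$ satisfies
$$\|Y\|_2\le2c_1\sqrt{\frac sr}\sum_{i\ge0}(3/4)^{i/2}\le\varepsilon,$$
$$\max\{|\operatorname{tr}(QY)|,|\operatorname{tr}Y|\}\le\frac{2c_1s}{\sqrt r}\sum_{i\ge0}\sqrt{y_i}\,(3/4)^{i/2}\le\varepsilon s.$$
Since $UU^T=(VV^T+Y)/2$, these bounds give $\|U\|_2\le1$ and $\|U\|_F^2\le s$ in the next round. Also $N>r\ge s$. By induction, every application of Lemma 9 up to the first failure is justified.

*Implementation.* Put $\ell'=\log(2n/\delta)$. There are $O(\ell')$ rounds. We allow $O(\ell')$ walks per round, and return $w=0$ if none is accepted. A round occurs only if $s\le n$, so $D=O(\ell')$, and a walk has $O(\ell'^8)$ steps.

At each step draw a fresh matrix $R$ as in (2), with $O(\ell')$ rows, and use
$$\hat\phi_j=\sum_{p=0}^D\|RM_t^pu_j\|^2,\qquad\hat\Phi=\sum_{p=1}^D\|RM_J^p\|_F^2 .$$
The first estimate is valid if (2) holds for the vectors $M_t^pu_j$. The second is valid if (2) holds for an orthonormal set of eigenvectors spanning the range of $M_J$, which has dimension at most $n$.

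Couple this implementation with the process analyzed above, in which invalid estimates are replaced by exact values and the number of walks is unlimited. The total number of vectors to which (2) is applied is polynomial in $n$ and $\ell'$. With suitable constants, the two processes diverge before a tail bound fails with probability at most $\delta/2$. The total failure probability is thus at most $\delta$.

All the matrices $RM_t^p$ and $RM_t^pU$ for one step are obtained from $O(D\ell')=O(\ell'^2)$ products with $V$ and $V^T$. Multiplying by the numbers of steps, walks and rounds gives the time bound $O(\mathcal T\ell'^{12})$. ∎
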